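# POLYNOMIAL-TIME CONTINUATION AND ITS APPLICATIONS TO COMPLEX INVERSE EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Summary

An affine inverse eigenvalue problem asks for parameters $c_1,\dots,c_n$ such that the $n\times n$ matrix $A_0+\sum_j c_jA_j$ has a prescribed spectrum. Over the complex field, the basic solvability theorems date from the 1970s. Friedland proved that the diagonal of any matrix can be chosen to produce any spectrum, and that diagonal scaling does the same when no principal minor vanishes. These theorems do not say whether a solution can be found efficiently.

We show that it can. For Gaussian rational data, a **deterministic** algorithm finds complex parameters whose spectrum is within $2^{-\ell}$ of the prescribed one. Its **worst-case** bit complexity is polynomial in $\ell$ and the input size for

- every additive problem;
- every multiplicative problem whose matrix has nonzero principal minors.

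The algorithm covers every affine family in which no nontrivial combination of $A_1,\dots,A_n$ is nilpotent. In that generality the bound also involves $\log(1/\mu)$, where $\mu$ is the margin by which this condition holds. No initial guess, separation of eigenvalues or nonsingularity of Jacobians is required.

These results follow from a general theorem. Suppose that a polynomial map $F:\mathbb C^n\to\mathbb C^n$ with Gaussian integer coefficients satisfies $\|F\|\ge10\|F(0)\|$ on the boundary of a polydisc centred at $0$. Then a point with $\|F\|\le2^{-\ell}$ can be found deterministically from evaluations of $F$. The time is polynomial in $n$, $\ell$, the degree, and the logarithms of the radius and of the coefficient size.

The parameters found are complex in general, even for real symmetric data. Accuracy is measured in the spectrum or the residual, not by the distance to an exact solution. The polynomial bounds have large degree.

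Chapter 1 reviews earlier work. Chapter 2 shows how to compute the radius of continuation of a solution curve. Chapter 3 uses this radius in a potential function and proves the general theorem. Chapter 4 treats leading forms and random perturbations. Chapter 5 contains the results on inverse eigenvalue problems.

## List of Notation

- $\|\cdot\|$ is the maximum norm on $\mathbb C^n$, or a norm induced by it. The spectral norm is $\|\cdot\|_2$, and $\varrho(M)$ is the spectral radius of $M$.
- $\mathbb Z[\mathrm i]$ and $\mathbb Q[\mathrm i]$ are the Gaussian integers and rationals.
- $\mathcal Ac:=\sum_{j=1}^nc_jA_j$ and $A(c):=A_0+\mathcal Ac$.
- $\operatorname{dist}(M,\lambda^*)$ is the minimum of $\max_j|\lambda_j(M)-\lambda_j^*|$ over all orderings of the eigenvalues of $M$, counted with multiplicity.
- The *length* of a polynomial is the sum of the moduli of its coefficients.
- For positive integers $d,L$, a polynomial map has *type $(d,L)$* if its components have coefficients in $\mathbb Z[\mathrm i]$, degree at most $d$ and length at most $2^L$.
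- Algorithms access such a map only by exact evaluation at Gaussian rational points. *Time* counts bit operations and evaluations.
- $F'$ is the Jacobian matrix of $F$, and $J:=\det F'$.

# Chapter 1. Introduction

The main obstacle is already visible for

$$A(c)=\begin{pmatrix}c_1&1\\1&c_2\end{pmatrix}.\tag{1.1}$$

This matrix has eigenvalues $\pm a$ exactly when $c_1=-c_2=\pm\sqrt{a^2-1}$. If we follow a solution while $a$ decreases from $2$ to $0$, the Jacobian becomes singular at $a=1$, and beyond that point there is no real solution. A path of complex values of $a$ can go around the singularity. In dimension $n$ there are typically $n!$ solutions, and there may be exponentially many singularities. It is then unclear whether a short path exists, or how to find one.

The additive and multiplicative problems go back to Downing and Householder [9]. Their solvability over $\mathbb C$ is due to Friedland [10, 11, 12], and Alexander [1] gave a proof for the additive problem by degree theory. Chu's survey [7] identifies solvability and computability as the two basic questions of the subject.

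On computability, Friedland, Nocedal and Overton [13] and Sun and Sun [20] proved local quadratic convergence of Newton-type methods under nonsingularity assumptions. Global strategies include homotopy methods [6], backtracking [17] and derivative-free search [3]. We know of no earlier polynomial bound for the general complex additive or multiplicative problem.

Our starting point is the thesis of Shi [18]. It poses the parameterized problem over $\mathbb R$ or $\mathbb C$. In the real symmetric case it replaces the eigenvalues by smooth symmetric functions of them, and adds an auxiliary unknown that is driven to zero. On random data, the reported iteration count grows from $4$ at $n=4$ to $4396$ at $n=30$, and no bound is proved. We keep this outline, but use the coefficients of the characteristic polynomial as the symmetric functions, and let all unknowns be complex.

The closest complexity results concern Smale's 17th problem. Beltrán and Pardo [2], Bürgisser and Cucker [4] and Lairez [16] solve dense polynomial systems in average polynomial time, and [5] treats certain random structured systems. These algorithms return a starting point for quadratic Newton convergence, which is a different guarantee from ours. Their step counts depend polynomially on condition numbers, which can be exponentially large on a given input. The smoothed bound in [4] is likewise polynomial in the reciprocal of the perturbation size. For worst-case bounds we must depend only on the logarithms of such quantities.

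Several of our ingredients are classical. Lifting a path of residuals is the method of Smale [19]. Power series of algebraic functions can be computed efficiently [15], and the distance to the nearest singularity is used for step control in [21]. The subharmonicity of minus the logarithm of a radius of convergence goes back to Hartogs. Potential reduction is familiar from Karmarkar [14].

The new ingredient is the potential (3.1). It contains the *square* of the logarithm of the radius of continuation. Strict convexity of the square forces progress at every step, however the singularities are arranged.

# Chapter 2. The Radius of Continuation

Throughout this chapter and Sections 3.1–3.2, $F:\mathbb C^n\to\mathbb C^n$ has type $(d,L)$, $B$ is an integer with $1\le B\le2^L$, and

$$w:=F(0)\ne0,\qquad J(0)\ne0,\qquad \|F(c)\|\ge9\|w\|\ \text{ whenever }\|c\|=B.\tag{2.1}$$

The assumption on $J(0)$ will be removed in Section 3.3.

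## 2.1 Local inversion

Put $q=n(L+4d+1)$ and $p=2q+2$, so that $p\ge14$. Let $X\ge2$ and $\|x\|\le2X$. Then $F$ and its first two derivatives at $x$ have norm at most $d^22^L(2X)^d\le X^{L+4d}$. A determinant is bounded by the product of its absolute row sums. Hence

$$\|F(x)\|,\ \|F'(x)\|,\ \|F''(x)\|,\ |J(x)|,\ \|\operatorname{adj}F'(x)\|\ \le X^q.\tag{2.2}$$

**Lemma 2.1.** *Let $X\ge2$, $\|a\|\le X$, $|J(a)|\ge1/X$ and $U=\{x:\|x-a\|\le X^{-p}\}$.*

*(a) $F$ is injective on $U$, and $|J|\ge2^{-n}/X$ on $U$.*

*(b) If $\|y-F(a)\|\le X^{-2p}$, then $F(x)=y$ has a unique solution $G(y)\in U$. It satisfies $\|G(y)-a\|\le X^{-p}/2$ and depends holomorphically on $y$.*

*(c) A Newton step for the equation $F(x)=F(a)$, taken from any point of $U$, at least halves the distance to $a$.*

*Proof.* By (2.2), $\|F'(a)^{-1}\|\le X^{q+1}$, and

$$\|I-F'(a)^{-1}F'(x)\|\le X^{2q+1}\|x-a\|\le\tfrac12\qquad(x\in U).$$

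This gives (a). The map $x\mapsto x-F'(a)^{-1}(F(x)-y)$ is a $\frac12$-contraction on $U$, and it moves $a$ by at most $X^{q+1-2p}\le X^{-p}/4$. The contraction principle and the inverse function theorem give (b). Finally $\|F'(x)^{-1}\|\le2X^{q+1}$ on $U$, so the error after a Newton step is at most $X^{2q+1}\|x-a\|^2\le\frac12\|x-a\|$. □

## 2.2 The solution curve

Define

$$\Gamma=\{(t,c):\ 0<|t|\le8,\ \|c\|<B,\ F(c)=tw,\ J(c)\ne0\}.$$

It contains $(1,0)$, and we seek a point of it with $|t|$ small. For $z=(t,c)\in\Gamma$ let

$$X(z)=2^{L(q+1)}/|J(c)|.$$

By (2.2), $|J(c)|\le2^{Lq}$. Therefore

$$X(z)\ge\max\{2^L,\ \|c\|,\ \|w\|,\ 1/|J(c)|\}.\tag{2.3}$$

There is a unique holomorphic germ $\gamma$ with $\gamma(0)=c$ and $F(\gamma(s))=(t+s)w$.

**Definition 1.** The *radius of continuation* $R(z)$ is the largest $r\le|t|$ such that $\gamma$ extends holomorphically to $|s|<r$ with $J(\gamma(s))\neq0$. For $|s|<R(z)$ we write $z_s=(t+s,\gamma(s))$.

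**Lemma 2.2.** *Let $z=(t,c)\in\Gamma$ with $|t|\le4$, and let $R=R(z)$.*

*(a) $R\ge\min\{|t|,X(z)^{-3p}\}$.*

*(b) For $|s|<R$ we have $z_s\in\Gamma$, and $s\mapsto\ln X(z_s)$ is positive and harmonic.*

*(c) There is $b\in\mathbb C$ with $|b|=R$ such that*

$$R-|s|\le R(z_s)\le|b-s|\qquad(|s|<R).$$

*Proof.* Part (a) follows from (2.3) and Lemma 2.1.

For $|s|<R$ we have $0<|t+s|<8$. By (2.1), $\|\gamma(s)\|$ never equals $B$, so it stays below $B$. The function $J\circ\gamma$ is holomorphic and has no zero. Together with (2.3), this proves (b).

The lower bound in (c) follows by restricting $\gamma$. For the upper bound, if $R=|t|$, take $b=-t$. If $R<|t|$, there is a point $b$ on the circle $|s|=R$ near which $\gamma$ has no holomorphic extension with $J\neq0$. Otherwise compactness would extend $\gamma$ to a larger disc. If $R(z_s)>|b-s|$, the germ at $z_s$ would provide such an extension, because it agrees with $\gamma$ on the intersection of the two discs. □

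## 2.3 Computing the radius

In general, finitely many Taylor coefficients say nothing about a radius of convergence. Here the equation and the bound on $\gamma$ make polynomially many of them sufficient. Write

$$y(s)=\bigl(\gamma(s),\,1/J(\gamma(s))\bigr)=\sum_{k\ge0}y_ks^k.$$

**Lemma 2.3.** *Let $z=(t,c)\in\Gamma$ with $|t|\le4$. Let $0<\eta\le\frac14$ and $Y\ge X(z)^{2/\eta}$, and let $K\ge3p\eta^{-1}\ln(2Y/\eta)$ be an integer. Put*

$$\hat R=\min\Bigl\{|t|,\ \min_{1\le k\le K}(Y/\|y_k\|)^{1/k}\Bigr\},$$

*where zero coefficients are omitted. Then $(1-\eta)^2\hat R\le R(z)\le(1-\eta)^{-1}\hat R$.*

*Proof.* By (2.3), Lemma 2.2(b) and Harnack's inequality,

$$\|y(s)\|\le X(z_s)\le X(z)^{2/\eta}\le Y\qquad(|s|\le(1-\eta)R(z)).$$

Cauchy's estimates now give $\hat R\ge(1-\eta)R(z)$.

For the other inequality, let $(g(s),\omega(s))=\sum_{k\le K}y_ks^k$ and $Z=Y/\eta$. On the disc $|s|\le(1-\eta)\hat R$ this polynomial has norm at most $Z$. By (2.2), the two polynomials

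$$F(g(s))-(t+s)w,\qquad \omega(s)J(g(s))-1$$

are bounded there by $Z^p$. Both vanish to order at least $K+1$ at $0$. By the Schwarz lemma, on the smaller disc $|s|\le(1-\eta)^2\hat R$ they are bounded by

$$Z^p(1-\eta)^K\le(2Z)^{-2p}.$$

In particular, $|J(g(s))|\ge1/(2Z)$ on the smaller disc.

Apply Lemma 2.1 with $a=g(s)$ and $X=2Z$. The equation $F(x)=(t+s)w$ has exactly one solution $x(s)$ within $(2Z)^{-p}$ of $g(s)$. It lies within half that distance, and $J(x(s))\ne0$. By uniqueness, $x(s)$ locally agrees with the solution given by the implicit function theorem, so it is holomorphic. Since $x(0)=c$, we get $R(z)\ge(1-\eta)^2\hat R$. □

Suppose that an integer $N$ with $X(z)\le2^N$ is known. A *record* of $z=(t,c)$ consists of the exact value $t\in\mathbb Q[\mathrm i]$ and a Gaussian rational vector within $2^{-pN}$ of $c$.

**Theorem 2.4.** *Given $N$, a record of $z\in\Gamma$ with $|t|\le4$, and a positive integer $m$, one can compute*

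*(a) $c$ to within $2^{-m}$;*

*(b) $\ln X(z)$ and $\ln R(z)$ to within $1/m$;*

*(c) $\gamma(s)$ to within $2^{-m}$, for any given $s\in\mathbb Q[\mathrm i]$ with $|s|\le R(z)/2$.*

*The computation is deterministic. Its time is polynomial in $n,d,L,N,m$ and the bit lengths of the record and of $s$.*

*Proof.* Put $X=2^N$. Univariate interpolation computes $F'$ at a rational point exactly. It also computes the compositions of $F$ and $J$ with a polynomial curve. Part (a) follows from Lemma 2.1(c): apply Newton's method to $F(x)=tw$, rounding each iterate to $m+pN+3$ binary places.

Next we show that $y_0,\dots,y_K$ can be computed to $m$ binary places in time that is also polynomial in $K$. Let $G$ be the local inverse at $c$ from Lemma 2.1. For $\|a-c\|\le X^{-3p}$ and $|s|\le X^{-3p}$, set

$$\gamma(s;a)=G(F(a)+sw),\qquad \bigl(\gamma(s;a),1/J(\gamma(s;a))\bigr)=\sum_ky_k(a)s^k.$$

This function of $(s,a)$ is holomorphic and bounded by $2^nX$. The estimates of Cauchy and Schwarz give

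$$\|y_k(a)\|\le2^nX^{1+3pk},\qquad\|y_k(a)-y_k\|\le2^{n+1}X^{1+3p(k+1)}\|a-c\|.\tag{2.4}$$

It therefore suffices to compute $y_k(a)$ exactly at a rational point $a$ of polynomial bit length, supplied by (a).

The coefficients $a_k$ of $\gamma(s;a)$ satisfy $a_0=a$, $F'(a)a_1=w$ and

$$F'(a)a_k=-[s^k]\,F\Bigl(\sum_{j<k}a_js^j\Bigr)\qquad(k\ge2),\tag{2.5}$$

where $[s^k]$ extracts a coefficient. To bound their denominators, let $e$ be a common denominator of $a$. Expand into homogeneous parts:

$$e^d\bigl(F(a+x)-F(a)\bigr)=Mx+\sum_{j\ge2}Q_j(x).$$

All coefficients lie in $\mathbb Z[\mathrm i]$. Let $\Delta=\det M\neq0$. The substitution $x=\Delta x'$, $s=\Delta^2s'$ turns $F(a+x)=F(a)+sw$ into

$$x'=(\operatorname{adj}M)\Bigl(e^dws'-\sum_{j\ge2}\Delta^{j-2}Q_j(x')\Bigr).$$

Thus $x'$ is a power series in $s'$ over $\mathbb Z[\mathrm i]$, and $a_k\in\Delta^{1-2k}\mathbb Z[\mathrm i]^n$ for $k\geq1$. With (2.4), this shows that each $a_k$ has polynomial bit length in lowest terms. Hence (2.5) runs in polynomial time. The last coordinates of the $y_k(a)$ are found by inverting the series $J(\gamma(s;a))$ modulo $s^{K+1}$, which is a triangular linear system.

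For (b), the last coordinate of $y_0$ has modulus at least $2^{-Lq}$, so it determines $\ln X(z)$ to the required accuracy. Apply Lemma 2.3 with $\eta=1/(6m)$ and $Y=2^{12mN}$. Then $K$ can be taken polynomially bounded, and $|\ln R(z)-\ln\hat R|\le3\eta$. Moreover,

$$-\ln\hat R=\max_{1\le k\le K}\frac1k\ln\max\{\|y_k\|/Y,\ |t|^{-k}\}.$$

Each inner maximum is at least $4^{-K}$, so polynomially many digits of the $y_k$ suffice.

For (c), recall that $\|\gamma\|<B$ on $|s|<R(z)$. On $|s|\le R(z)/2\le2$, the Taylor polynomial of degree $K$ therefore has error at most $B2^{-K}$. Take $K=m+L+1$ and compute its coefficients to $m+K+3$ binary places. □

# Chapter 3. Potential Reduction

## 3.1 The potential function

Set $P=3pL(q+1)$ and $V=16P^2$. For $z=(t,c)\in\Gamma$ with $|t|\le4$, define

$$u(z)=3p\ln X(z),\qquad v(z)=\ln\frac8{R(z)},$$

$$\Phi(z)=3P\ln|t|+u(z)-\frac{v(z)^2}{V}.\tag{3.1}$$

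The first term of $\Phi$ measures the residual, and the second is a barrier against singular Jacobians. Both are harmonic along the curve. The third term will provide a strict decrease.

Call $z$ *admissible* if

$$2^{-P}<|t|\le4,\qquad v(z)\le V/2,\qquad\Phi(z)\le P.$$

**Lemma 3.1.** *The point $(1,0)$ is admissible. Every admissible point satisfies*

$$|t|\le2,\qquad u\le7P^2,\qquad v\le7P^2,\qquad\Phi\ge P-4P^2.$$

*Proof.* If $|t|>2^{-P}$, then $\ln(8/|t|)\le P$. Lemma 2.2(a) then gives

$$0<v\le u+P.\tag{3.2}$$

Since $J(0)$ is a nonzero Gaussian integer, $u(1,0)\le P$. This and (3.2) prove the first assertion.

At an admissible point, $v^2/V\le v/2\le(u+P)/2$. Hence

$$P\ge\Phi\ge3P\ln|t|+\tfrac12(u-P).$$

As $u>0$, we get $\ln|t|\le\frac12$. As $\ln|t|\ge-P$, we get $u\le6P^2+3P$ and $\Phi\ge-3P^2-P/2$. Finally, (3.2) gives $v\le6P^2+4P$. □

The next lemma is the main step of the proof.

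**Lemma 3.2.** *Let $z$ be admissible, and let $R(z)/(16V)\le h\le R(z)/(4V)$. Then one of the four steps $s\in\{h,\mathrm ih,-h,-\mathrm ih\}$ satisfies*

$$\Phi(z_s)\le\Phi(z)-\sigma,\qquad\text{where }\sigma:=2^{-11}V^{-3}.$$

*All four satisfy $|t+s|\le4$, $v(z_s)\le V/2$ and $X(z_s)\le2^{P^2}$.*

*Proof.* Write $R,u,v$ for the values at $z$. Since $h\le R/2\le1$, we have $|t+s|\le4$. Lemma 2.2(c) gives $v(z_s)\le v+\ln2\le V/2$. Harnack's inequality gives $u(z_s)\le3u\le21P^2$, so $\ln X(z_s)\le P^2/2$. This proves the last assertion.

Take $b$ from Lemma 2.2(c), and let

$$\varphi(s)=-\ln|1-s/b|=\operatorname{Re}\sum_{k\ge1}\frac{(s/b)^k}{k}.$$

Then $v(z_s)\ge\ln(8/|b-s|)=v+\varphi(s)\ge0$. Squaring gives

$$\Phi(z_s)\le H(s)-\frac{\varphi(s)^2}{V},\tag{3.3}$$

where

$$H(s)=3P\ln|t+s|+u(z_s)-\frac{v^2+2v\varphi(s)}V .$$

The function $H$ is harmonic on $|s|<R$, and $H(0)=\Phi(z)$. Write

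$$H(s)=H(0)+\operatorname{Re}\sum_{k\ge1}\beta_k(s/R)^k.$$

By Carathéodory's inequality, the corresponding coefficients of the positive harmonic function $u(z_s)$ have modulus at most $2u$. Since $R\le|t|$, it follows that

$$|\beta_k|\le3P+2u+2v/V\le3P+14P^2+1\le V.$$

Put $\theta=h/R$. Averaging over the four steps removes every term whose index is not divisible by $4$. So the average of $H$ is at most $\Phi(z)+2V\theta^4$.

Over the same four steps, the root mean square of $\operatorname{Re}(s/b)$ is $\theta/\sqrt2$. Also $|\varphi(s)-\operatorname{Re}(s/b)|\le\theta^2$. The average of $\varphi^2$ is therefore at least $\theta^2/4$. By (3.3), the average of $\Phi(z_s)-\Phi(z)$ is at most

$$2V\theta^4-\frac{\theta^2}{4V}\le-\frac{\theta^2}{8V}\le-\sigma.\qquad\square$$

The point $b$ is used only in the proof. The algorithm does not have to locate it.

## 3.2 Algorithm

All records use $N=P^2$.

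1. **Initialization.** Set $z=(1,0)$.
2. **Iteration.** While $|t|>2^{-P}$:
   - Compute $\ln R(z)$ to within $\frac14$. Choose an integer power of two $h$ with $R(z)/(16V)\le h\le R(z)/(4V)$.
   - Compute records of $z_s$ for $s\in\{\pm h,\pm\mathrm ih\}$.
   - Compute the four values $\Phi(z_s)$ to within $\sigma/4$. Replace $z$ by the point with the smallest computed value.
3. **Output.** Return a Gaussian rational vector $a$ with $\|a-c\|\le2^{-Lq-1}$.

**Proposition 3.3.** *Under (2.1), the algorithm runs in time polynomial in $n,d,L$. Its output satisfies $\|a\|<B$ and $\|F(a)\|\le1$.*

*Proof.* By Lemma 3.2, an iteration from an admissible point lowers $\Phi$ by at least $\sigma/2$. The new point either meets the stopping rule or is admissible. By Lemma 3.1, the values of $\Phi$ at admissible points lie in an interval of length $4P^2=V/4$. So there are at most $2^{10}V^4+1$ iterations.

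Every point examined has $|t|\le4$ and $X(z)\le2^N$, so Theorem 2.4 applies. Since $v\le V/2$ at these points, computing $\Phi$ to within $\sigma/4$ requires only inverse polynomial accuracy in $\ln|t|$, $\ln X$ and $\ln R$.

At admissible points $R\ge e^{-7P^2}$. Each step $h$ is a power of two, so $t$ remains a dyadic number with $O(P^2)$ bits. The vectors in the records are rounded to $pN+O(1)$ binary places. Hence all iterations obey one polynomial time bound.

At termination, $\|F(c)\|\le2^{L-P}\le\frac12$. By (2.2), $\|F\|\le1$ on the segment from $c$ to $a$. Since $\|w\|\ge1$, condition (2.1) keeps this segment inside the polydisc. □

## 3.3 The general theorem

**Theorem 3.4.** *Let $F:\mathbb C^n\to\mathbb C^n$ have type $(d,L)$, and let $B$ be an integer with $1\le B\le2^L$. Suppose that*

$$\|F(c)\|\ge10\|F(0)\|\quad\text{whenever }\|c\|=B.$$

*Given $n,d,L,B$ and a positive integer $\ell$, a deterministic algorithm finds $c\in\mathbb Q[\mathrm i]^n$ with $\|c\|<B$ and $\|F(c)\|\le2^{-\ell}$. Its time is polynomial in $n,d,L,\ell$.*

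*Proof.* If $F(0)=0$, return $0$. Otherwise $\|F(0)\|\ge1$.

The polynomial $m\mapsto\det(mF'(0)+I)$ equals $1$ at $m=0$ and has degree at most $n$. Among the first $n+1$ integers $m\ge2^{\ell+1}B$, choose one at which it does not vanish. Put

$$\tilde F(c)=mF(c)+c.$$

This map has type $(d,O(L+\ell+n))$, and its Jacobian at $0$ is nonsingular. Also $\|\tilde F(0)\|\ge m\ge B$. Hence on $\|c\|=B$,

$$\|\tilde F(c)\|\ge10\|\tilde F(0)\|-B\ge9\|\tilde F(0)\|.$$

Proposition 3.3 yields $c$ with $\|c\|<B$ and $\|\tilde F(c)\|\le1$. Then $\|F(c)\|\le(1+B)/m\le2^{-\ell}$. □

# Chapter 4. Leading Forms and Random Perturbations

## 4.1 Systems without zeros at infinity

**Corollary 4.1.** *Let $F:\mathbb C^n\to\mathbb C^n$ have type $(d,L)$, with $\deg F_k\le d_k$ and $1\le d_k\le d$. Let $T_k$ be the homogeneous part of $F_k$ of degree $d_k$. Suppose that $\|T(c)\|\ge2^{-L}$ whenever $\|c\|=1$. Then a point with $\|F(c)\|\le2^{-\ell}$ can be found deterministically in time polynomial in $n,d,L,\ell$.*

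*Proof.* Take $B=2^{2L+4}$. If $\|c\|=B$, then for some $k$,

$$|F_k(c)|\ge B^{d_k-1}(2^{-L}B-2^L)\ge15\cdot2^L\ge10\|F(0)\|.$$

Apply Theorem 3.4 with $2L+4$ in place of $L$. □

## 4.2 Random perturbations

We use the following facts about resultants [8, Chapter 3]. For $n$ forms in $n$ variables, of positive degrees $d_1,\dots,d_n$, the resultant is a polynomial in their coefficients. It vanishes exactly when the forms have a common nonzero complex zero. It is homogeneous of degree $\prod_{j\ne k}d_j$ in the coefficients of the $k$th form.

**Lemma 4.2.** *Let $f$ be a nonzero polynomial of degree at most $D\geq1$ in at most $N$ complex variables. Let $x$ have independent coordinates, each uniform on $2^m$ equally spaced points of a line, with spacing $\tau$. With probability at least $1-N(D+1)^{N+1}2^{-m}$, the polynomial $f$ has no complex zero within $\tau/(6ND)$ of $x$.*

*Proof.* Put $r=\tau/3$. Fix a partial derivative $g=\partial^\alpha f$, an index $j$, and all coordinates except $x_j$. Unless $g$ vanishes on the resulting line, it has at most $D$ roots there. The probability that $x_j$ is within $r$ of one of them is at most $D2^{-m}$. Outside this event,

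$$|\partial_jg(x)|\le(D/r)|g(x)|.$$

The inequality also holds if $g$ vanishes on the line.

Take a union bound over $j$ and the at most $(D+1)^N$ nonzero derivatives. With the stated probability, $|\partial^\alpha f(x)|\le(D/r)^{|\alpha|}|f(x)|$ for every $\alpha$. Since $f\ne0$, this forces $f(x)\ne0$. For $\|\xi\|\le r/(2ND)$, Taylor's formula gives

$$|f(x+\xi)-f(x)|\le(e^{1/2}-1)|f(x)|<|f(x)|.\qquad\square$$

Before returning to eigenvalues, we note a worst-case algorithmic form of the existence statement in Bézout's theorem.

**Theorem 4.3.** *Let $f=(f_1,\dots,f_n)$ have type $(d,L)$, where $f_k$ is a form of given degree $d_k\in\{1,\dots,d\}$ in $n+1$ variables. A randomized algorithm finds a nonzero $x\in\mathbb Q[\mathrm i]^{n+1}$ with*

$$|f_k(x)|\le2^{-\ell}\|x\|^{d_k}\qquad(k=1,\dots,n).$$

*On every input, its expected time is polynomial in $n,d,L,\ell$.*

*Proof.* Let $N=n^2$, $D=nd^{n-1}$, $m=\lceil\log_2(2N(D+1)^{N+1})\rceil$ and $\tau=2^{-m-\ell-n}$. Choose $g_{kj}$ independently and uniformly from $\{0,\tau,\dots,(2^m-1)\tau\}$. Put

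$$F_k(c)=f_k(1,c)+\sum_jg_{kj}c_j^{d_k},\qquad T_k(c)=f_k(0,c)+\sum_jg_{kj}c_j^{d_k}.$$

The resultant of $T$ is a polynomial in $g$ of degree at most $D$. It is nonzero at $g=2^{L+1}I$, because then $T_k(c)\neq0$ whenever $|c_k|=\|c\|>0$.

Suppose that $\|c\|=|c_j|=1$. Subtracting $T_k(c)/c_j^{d_k}$ from $g_{kj}$, for each $k$, makes the resultant vanish. By Lemma 4.2, with probability at least $\frac12$ we therefore have $\|T(c)\|\ge\tau/(6ND)$ for all $\|c\|=1$.

On this event, Corollary 4.1 applied to $F/\tau$ finds $c$ with $\|F(c)\|\le2^{-\ell-1}$ in polynomial time. Since $\sum_jg_{kj}\le2^{-\ell-1}$, the vector $x=(1,c)$ is as required. Stop each trial at its time bound, check the result exactly, and repeat on failure. □

# Chapter 5. Application in Inverse Eigenvalue Problems

## 5.1 Affine families

An instance consists of $A_0,\dots,A_n\in\mathbb Q[\mathrm i]^{n\times n}$ and $\lambda^*\in\mathbb Q[\mathrm i]^n$. Let $S$ be its total bit length. Define its *margin* by

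$$\mu=\min_{c\in\mathbb C^n,\ \|c\|=1}\varrho(\mathcal Ac).$$

Thus $\mu>0$ exactly when $\mathcal Ac$ is nilpotent only for $c=0$. The margin does not depend on $A_0$ or $\lambda^*$.

We use the elementary bound

$$\zeta^n+a_1\zeta^{n-1}+\dots+a_n=0\quad\Longrightarrow\quad|\zeta|\le2\max_k|a_k|^{1/k}.\tag{5.1}$$

**Theorem 5.1.** *Given an instance with $\mu>0$ and a positive integer $\ell$, a deterministic algorithm finds $c\in\mathbb Q[\mathrm i]^n$ with*

$$\operatorname{dist}(A(c),\lambda^*)\le2^{-\ell}.$$

*The number of bit operations is polynomial in $S$, $\ell$ and $\log(2+1/\mu)$. The value of $\mu$ need not be known.*

*Proof.* Multiply all matrices and $\lambda^*$ by a common denominator. This does not decrease the margin, and it suffices to solve the scaled problem. We may thus assume that the data are Gaussian integers of modulus at most $H$, where $1\le H\le2^{O(S)}$. Define $F$ by

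$$\det(\zeta I-A(c))-\prod_{j=1}^n(\zeta-\lambda_j^*)=\sum_{k=1}^nF_k(c)\zeta^{n-k}.$$

The component $F_k$ has degree at most $k$ and length at most $2(n(n+1)H)^n$. Evaluating $F$ means computing a characteristic polynomial, which takes polynomially many bit operations.

The part $T_k$ of degree $k$ is the coefficient of $\zeta^{n-k}$ in $\det(\zeta I-\mathcal Ac)$. By (5.1),

$$\|T(c)\|\ge\bigl(\tfrac12\min\{\mu,1\}\bigr)^n\qquad(\|c\|=1).$$

Put $r=2^{-\ell}/(2n)$. Within the stated time, Corollary 4.1 finds $c$ with

$$n(H+1)^n\|F(c)\|<r^n.\tag{5.2}$$

If $\mu$ is unknown, double the trial value of $L$ repeatedly. Stop each run at its time bound and test (5.2) exactly.

Let $\Omega$ be the union of the open discs of radius $r$ about the $\lambda_j^*$. On $\partial\Omega$ we have $|\prod_j(\zeta-\lambda_j^*)|\ge r^n$ and $|\zeta|\le H+1$. Deform the prescribed polynomial linearly into $\det(\zeta I-A(c))$. By (5.2), no root crosses $\partial\Omega$. So each component of $\Omega$ contains equally many roots of the two polynomials. Each component has diameter at most $2nr=2^{-\ell}$, which proves the claim. □

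## 5.2 The additive and multiplicative problems

For the two classical problems, the margin drops out of the bound.

**Theorem 5.2.** *Let $A\in\mathbb Q[\mathrm i]^{n\times n}$ and $\lambda^*\in\mathbb Q[\mathrm i]^n$. Each of the following can be computed deterministically, with a number of bit operations polynomial in $\ell$ and the bit length of $(A,\lambda^*)$:*

*(a) a vector $c\in\mathbb Q[\mathrm i]^n$ with $\operatorname{dist}(A+\operatorname{Diag}(c),\lambda^*)\le2^{-\ell}$;*

*(b) if all principal minors of $A$ are nonzero, a vector $c\in\mathbb Q[\mathrm i]^n$ with $\operatorname{dist}(\operatorname{Diag}(c)A,\lambda^*)\le2^{-\ell}$.*

*Proof.* In (a), $\mathcal Ac=\operatorname{Diag}(c)$. So $\mu=1$, and Theorem 5.1 applies.

In (b), $A_0=0$ and $\mathcal Ac=\operatorname{Diag}(c)A$. Scale the data so that $A$ has Gaussian integer entries of modulus at most $H$. Every principal minor $\det A_I$ then has modulus between $1$ and $(nH)^n$. Put $\tau=2^{-n-1}(nH)^{-n}$.

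Let $\|c\|=1$. Relabel so that $1=|c_1|\ge\dots\ge|c_n|$, and set $c_{n+1}=0$. Let $k$ be the first index with $|c_{k+1}|\le\tau|c_k|$. Then $|c_1\cdots c_k|\ge\tau^{nk}$.

The $k$th elementary symmetric function of the eigenvalues of $\mathcal Ac$ is

$$e_k=\sum_{|I|=k}\det A_I\prod_{j\in I}c_j.$$

For $I\ne\{1,\dots,k\}$, the product has modulus at most $\tau|c_1\cdots c_k|$. By the choice of $\tau$,

$$(n\varrho(\mathcal Ac))^k\ge|e_k|\ge\tfrac12|c_1\cdots c_k|\ge\tfrac12\tau^{nk}.$$

Hence $\mu\ge\tau^n/(2n)$, and Theorem 5.1 gives a polynomial bound. □

## 5.3 Random and arbitrary data

Finally we bound the margin of random families, including the symmetric families used in the experiments of [18]. In this section *symmetric* means $M^T=M$, also for complex $M$.

**Lemma 5.3.** *For every $M\in\mathbb C^{n\times n}$ there is a nilpotent matrix $Y$ with $\|Y-M\|_2\le3n\varrho(M)$. If $M$ is symmetric, $Y$ can be chosen symmetric.*

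*Proof.* Put $\nu(Y)=\max_{1\le k\le n}|\operatorname{tr}Y^k|^{1/k}$. By Newton's identities and induction, the coefficient of $\zeta^{n-k}$ in $\det(\zeta I-Y)$ has modulus at most $\nu(Y)^k$. With (5.1), this gives

$$\tfrac12\varrho(Y)\le\nu(Y)\le n\varrho(Y).$$

Let $Y$ minimize $\nu(Y)+\frac13\|Y-M\|_2$ over all complex matrices, or over the symmetric ones if $M$ is symmetric. The minimum exists because this function is continuous and coercive.

Suppose that $\nu(Y)>0$. Take a Schur decomposition $Y=Q(\Lambda+W)Q^*$, with $\Lambda$ diagonal and $W$ strictly upper triangular. For $E=Q\Lambda Q^*$ we have

$$\|E\|_2\le2\nu(Y),\qquad\operatorname{tr}(EY^{k-1})=\operatorname{tr}Y^k\quad(k\ge1).$$

If $Y$ is symmetric, replace $E$ by $(E+E^T)/2$, which preserves both relations. As $h\downarrow0$,

$$\operatorname{tr}(Y-hE)^k=(1-kh)\operatorname{tr}Y^k+O(h^2).$$

Since $\nu(Y)>0$, it follows that $\nu(Y-hE)=(1-h)\nu(Y)+O(h^2)$. The objective therefore decreases by at least $h\nu(Y)/3-O(h^2)$, a contradiction.

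So $Y$ is nilpotent. Comparison with the candidate $M$ gives $\|Y-M\|_2\le3\nu(M)\le3n\varrho(M)$. □

**Theorem 5.4.** *Put $N=n^3$, $D=n\cdot n!$ and*

$$m_0=n+\bigl\lceil\log_2\bigl(N(D+1)^{N+1}\bigr)\bigr\rceil=O(n^4\log(n+1)).$$

*Let the entries of $A_1,\dots,A_n$ be independent, each uniform on $2^m$ equally spaced Gaussian rationals with spacing $\tau$, where $m\ge m_0$. Alternatively, let the matrices be symmetric, and assume this for the entries on and above the diagonal. Then, with probability at least $1-2^{-n}$,*

$$\mu\ge\frac{\tau}{18nND}.$$

*On this event, for every $A_0$ and $\lambda^*$, the algorithm of Theorem 5.1 runs in time polynomial in $S$, $\ell$ and $\log(2+1/\tau)$.*

*Proof.* Let $T_1,\dots,T_n$ be the forms in the proof of Theorem 5.1, and let $f$ be their resultant. Regard $f$ as a polynomial in the independent entries. The coefficients of $T_k$ have degree $k$ in these entries, so

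$$\deg f\le\sum_{k=1}^nk\cdot\frac{n!}{k}=D.$$

The polynomial $f$ vanishes exactly when $\mu=0$. It is nonzero for the symmetric family $\mathcal Ac=\operatorname{Diag}(c)$.

Choose $c$ and $j$ with $\|c\|=|c_j|=1$ and $\varrho(\mathcal Ac)=\mu$. Take $Y$ from Lemma 5.3 for $M=\mathcal Ac$. Replacing $A_j$ by $A_j+(Y-\mathcal Ac)/c_j$ produces a zero of $f$. This changes each entry by at most $3n\mu$, and it preserves symmetry in the symmetric case. By Lemma 4.2, $3n\mu\ge\tau/(6ND)$ with probability at least $1-2^{-n}$. □

In particular, the theorem covers real symmetric matrices with independent entries uniform in $[-1,1]$, generated to $m_0$ bits, provided complex parameters are allowed. It also gives a backward error guarantee for all instances, including unsolvable ones.

**Corollary 5.5.** *For an arbitrary instance, a randomized algorithm finds real matrices $E_1,\dots,E_n$, with entries of modulus at most $2^{-\ell}$, and a vector $c\in\mathbb Q[\mathrm i]^n$ such that*

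$$\operatorname{dist}\Bigl(A_0+\sum_jc_j(A_j+E_j),\ \lambda^*\Bigr)\le2^{-\ell}.$$

*Its expected time is polynomial in $S$ and $\ell$. If $A_1,\dots,A_n$ are symmetric, so are $E_1,\dots,E_n$.*

*Proof.* Let $\tau=2^{-\ell-m_0}$. Draw the free entries of the $E_j$ independently and uniformly from $\{0,\tau,\dots,(2^{m_0}-1)\tau\}$. Run the algorithm of Theorem 5.1 on the perturbed instance, for the time allowed by Theorem 5.4. Repeat if it has not returned a vector passing the test (5.2). Each trial succeeds with probability at least $\frac12$. □

## Abstract

For Gaussian rational data, we solve the complex additive inverse eigenvalue problem to spectral accuracy $2^{-\ell}$ in deterministic time polynomial in $\ell$ and the input size. The same holds for the complex multiplicative problem when all principal minors are nonzero. For affine families with no nontrivial nilpotent combination of the coefficient matrices, the time also depends polynomially on the logarithm of a margin. The method follows a complex solution curve while decreasing a potential built from the residual, the Jacobian determinant and the radius of continuation.

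**Keywords:** inverse eigenvalue problem, worst-case complexity, analytic continuation, potential reduction, polynomial systems
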